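# Well-Conditioned Variational Inclusions in ℝᵈ Can Require exp(c d^{1/3}) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving $0\in(A-B)(u)+T(S(u))$ in $\mathbb R^d$ when $A$ is Lipschitz and strongly monotone with respect to an expansive map $S$. We construct smooth expansive diffeomorphisms $S$, whose Lipschitz constant is bounded by an absolute constant, on which every randomized algorithm needs $\exp(cd^{1/3})$ evaluations to halve the residual of $S(u)=0$, for large $d$. Each evaluation may return derivatives of all orders. Thus unique solvability and Lipschitz sensitivity, with constants independent of $d$, do not imply a polynomial number of evaluations.

## 1. INTRODUCTION

In [1], Adly extended the work of Hassouni and Moudafi [6] to the problem

$$\mathrm{VI}(T,A,B,S)\qquad \text{find } \bar u\in H \text{ such that } 0\in(A-B)(\bar u)+T(S(\bar u)),$$

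where $H$ is a Hilbert space, $T$ is maximal monotone, and $A,B,S:H\to H$. His hypotheses are relative to $S$. The main ones are

$$|A(u)-A(v)|\le k|S(u)-S(v)|,\qquad \langle A(u)-A(v),S(u)-S(v)\rangle\ge\alpha|S(u)-S(v)|^2 .$$

Convergence of a perturbed algorithm is stated with no condition on $S$ [1, Remark 3.4]. Sensitivity is treated when $S$ is expansive, that is, $|S(u)-S(v)|\ge|u-v|$, or when $S-\rho\,\mathrm{Id}$ is accretive for some $\rho>1$ [1, Lemmas 5.1 and 5.2].

The algorithms of [1] evaluate $A\circ S^{-1}$, so they leave open whether the problem can be solved efficiently from the data themselves. In the accretive Lipschitz case it can, since Zarantonello's iteration [18] inverts $S$ at a cost independent of the dimension.

Our aim is to show that in the expansive case it cannot, even when $S$ is a diffeomorphism and all constants are bounded. We consider $C^\infty$ diffeomorphisms of $\mathbb R^d$ such that

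$$|u-v|\le|S(u)-S(v)|\le K|u-v|,\qquad |S(0)|\le1. \tag{1.1}$$

We prove that, for one absolute constant $K$ and all large $d$, finding $u$ with $|S(u)|\le1/2$ takes at least $\exp(cd^{1/3})$ evaluations of $S$ and its derivatives, even with randomization (Theorem 5.2). No bound on second derivatives is part of (1.1). The result passes to $\mathrm{VI}(T,A,B,S)$ with $k=\alpha=1$ and $B=0$ (Corollary 5.3).

Let us compare this with the known cases.

(i) For linear equations, the classical lower bounds [12] cannot exceed order $d$, since $d+1$ values determine an affine map.

(ii) For general Lipschitz equations and Brouwer fixed points, exponential lower bounds are due to Sikorski [15] and to Hirsch, Papadimitriou and Vavasis [7]. See [4] for randomized algorithms and [14] for the Euclidean norm. These results impose no lower Lipschitz bound. Under (1.1), every residual gives the distance to the unique solution within a constant factor.

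(iii) Efficient methods exist under additional structure, such as the Minty condition [2] or uniform nondegeneracy of a gradient map [16].

(iv) In infinite dimension, a continuous expansive map whose range has interior points need not be onto [9]. Our obstruction concerns maps that are onto.

We know of no published lower bound for the class (1.1) that is superpolynomial in $d$.

The construction splits the variables into blocks of geometrically decreasing weight. Each block carries a *register*, which measures its displacement from a periodic submanifold. The stage acting on block $i$ keeps this register small unless the algorithm has learned a random vector. The vector stays invisible as long as block $i-1$ or block $i-2$ offers a small register as working space. Making the register of block $i-1$ large replaces all the random vectors of the finer blocks, so the cost obeys a Fibonacci recursion. The main difficulty is to compose many stages without multiplying their Lipschitz constants, and we do this with an exact energy inequality.

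Several ingredients are borrowed. Lemma 3.1 is a version of the path construction of [7, 14], analyzed by the hidden-chain argument used in [3]. Lemma 2.1 is of Kashin type [10], and (4.3) is Klee's pair of shears [11]. Passivity comes from systems theory [17]. Passing coordinates between scales recalls the Lipschitz homogeneity of the Hilbert cube [8].

Section 2 fixes the notation, and Section 3 builds four auxiliary mappings. Section 4 assembles them and proves the bi-Lipschitz estimate. The lower bound is obtained in Section 5.

## 2. PRELIMINARIES AND NOTATIONS

An *evaluation* of a smooth map returns its value and its derivatives of all orders at one point. An *algorithm* chooses evaluation points adaptively, possibly at random, and then outputs a point. All other computation is free.

In Sections 2–4, $\mathbb R^l$ carries the Euclidean norm $|x|^2=l^{-1}\sum x_j^2$. We write $x_I$ for $x$ with the coordinates outside $I$ set to zero. We fix a smooth nondecreasing function $\chi$, equal to $0$ on $[-\infty,0]$ and to $1$ on $[1,\infty]$.

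We use three standard facts.

- A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends with the same constant (Kirszbraun).
- Convolution approximates a Lipschitz map uniformly by smooth maps with the same constant.
- A smooth self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism (Hadamard; see [13]).

**Lemma 2.1.** *For each $\varepsilon\in(0,1)$ there is $\kappa>0$ such that, if $1\le k\le\kappa l$, some $k$-dimensional subspace $V\subset\mathbb R^l$ satisfies, for all $v\in V$,*

$$|v_I|\ge\kappa|v|\ \text{ if } \#I\ge\varepsilon l,\qquad |v_I|\le\varepsilon|v|\ \text{ if } \#I\le\kappa l .$$

*Proof.* Let $V$ be the range of an $l\times k$ standard Gaussian matrix $G$. The singular values of a $j\times k$ Gaussian matrix, $j\ge k$, lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13]. Apply this with $t=\varepsilon\sqrt l/4$ to $G$ and to all its submatrices with $\lfloor\kappa l\rfloor$ rows. For small $\kappa$, with probability above $1/2$, we get the second property, and $1/2\le|G\xi|\le2$ whenever $\sum\xi_j^2=1$.

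Let $t_0=4^{-2/\varepsilon}$. For a fixed such $\xi$, the probability that $\varepsilon l/2$ or more coordinates of $G\xi$ lie in $[-t_0,t_0]$ is at most $2^lt_0^{\varepsilon l/2}=2^{-l}$. Otherwise $|(G\xi)_I|\ge t_1:=t_0\sqrt{\varepsilon/2}$ whenever $\#I\ge\varepsilon l$. A union bound over a $t_1/4$-net with at most $(12/t_1)^k$ points gives the first property. ∎

**Definition 2.1.** Let $C\ge1$. A linear isomorphism $(\omega,\xi)\mapsto(\hat\omega,\eta)$ between products of Euclidean spaces is *$C$-passive*, with incoming port $\omega$ and outgoing port $\hat\omega$, if

$$C^{-1}|\xi|^2-C|\eta|^2\ \le\ |\hat\omega|^2-|\omega|^2\ \le\ C|\xi|^2-C^{-1}|\eta|^2 .$$

Either port may be absent. Replacing the norms of $\xi$ and $\eta$ by equivalent ones only changes $C$.

**Lemma 2.2.** (a) *$C$-passivity is preserved, with the same $C$, by direct sums, by feeding the outgoing port of one map into the incoming port of another, and by moving an orthogonal component of $\hat\omega$ into $\eta$.*

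(b) *Suppose the map and its inverse have norm at most $M$. If $|\hat\omega|\le|\omega|/2$ when $\xi=0$, and $|\omega|\le|\hat\omega|/2$ when $\eta=0$, then the map is $3M^2$-passive.*

*Proof.* For (a), add the inequalities and use $C\ge1$. For (b), combine $|\hat\omega|^2\le|\omega|^2/2+2M^2|\xi|^2$ with $|\eta|^2\le M^2(|\omega|^2+|\xi|^2)$, and do the same for the inverse. ∎

## 3. FOUR AUXILIARY MAPPINGS

### 3.1. A Map with Hidden Fixed Points

**Lemma 3.1.** *There are absolute constants $\gamma_0,c_0,L>0$ such that every Euclidean space $V$ of large dimension $k$ carries a random smooth $L$-Lipschitz map $g:V\to V$, with $|g|\le1$, having the following property. Call $h$ critical if $|g(h)-h|\le\gamma_0$. An algorithm making at most $e^{c_0k}$ evaluations of $g$ evaluates it at a critical point with probability at most $e^{-c_0k}$.*

*Proof.* Take $J=\lfloor e^{k/10^5}\rfloor$ independent uniform unit vectors $f_1,\dots,f_J$, and let $f_0=0$. Assume $|\langle f_i,f_j\rangle|\le1/100$ for $i\ne j$, and put $g=0$ otherwise. Let $\Gamma$ be the polygonal curve with $\Gamma(j)=f_j$, constant outside $[0,J]$. Any four of $f_1,\dots,f_J$ have Gram matrix within $3/100$ of the identity. Comparison with an orthonormal family gives, for $s,t\in[0,J]$,

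$$\tfrac14\min(|s-t|,1)\le|\Gamma(s)-\Gamma(t)|\le2|s-t|,\qquad \operatorname{dist}(\Gamma(t),\mathbb R\Gamma(t-1))\ge\tfrac14\quad(t\ge2).$$

Let $\delta=10^{-3}$, and let $\varrho(h)$ be the distance to the curve. For $\varrho(h)\le3\delta$, let $t(h)$ be the barycenter of the weight $(4\delta-|h-\Gamma(s)|)_+$ on $[0,J]$. Its support has diameter at most $32\delta$, and its mass is bounded below. Hence $t$ is locally Lipschitz with an absolute constant, and $|h-\Gamma(t(h))|\le68\delta$. Put

$$g_*(h)=\chi(2-\varrho/\delta)\,\Gamma\big(t(h)+1-2\chi(2\varrho/\delta-1)\big),$$

with $g_*=0$ for $\varrho\ge2\delta$. There are three cases.

- If $\varrho\ge\delta/2$ and $g_*(h)$ is on the curve, then $|g_*(h)-h|\ge\delta/2$.
- If $g_*(h)$ is off the curve, then $t(h)>2$ and $g_*(h)\in\mathbb R\Gamma(t(h)-1)$, so $|g_*(h)-h|\ge1/4-68\delta$.
- If $\varrho<\delta/2$, then $g_*(h)=\Gamma(t(h)+1)$, and the same bound holds unless $t(h)>J-1$.

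Let $g$ be a convolution of $g_*$ at a small absolute radius, and let $\gamma_0=\delta/4$. All critical points are then within $70\delta$ of the last segment.

Suppose $|h|\ge2$, or $\langle h,f_j\rangle\le1/10$ for all $j>p$, where $p\le J-2$. Then $h$ is at distance at least $3/10$ from $\Gamma([p+1,J])$. So $h$ is not critical, and near $h$ the map $g$ equals the map built from $f_1,\dots,f_{p+2}$ alone.

For $q\le J/2$, answer the $q$th query with the map built from $f_1,\dots,f_{2q}$. The $q$th query is then independent of the $f_j$ with $j>2q-2$. We have $\Pr(\langle f_j,v\rangle>t)\le e^{-kt^2/2}$ for unit $v$. Therefore, except with probability $3J^2e^{-k/20000}$, all these answers are those of $g$ and no query is critical. ∎

### 3.2. Avoiding Half-Integers

Let $Z(c)\subset\mathbb R^l$ be the set of points with at least $cl$ coordinates in $\frac12+\mathbb Z$.

**Lemma 3.2.** *Let $\varepsilon,s\in(0,1)$. Let $V\subset\mathbb R^l$ be given by Lemma 2.1 for $\varepsilon/6$, and let $g$ be as in Lemma 3.1. There are $\kappa_s,L>0$, depending only on $\varepsilon$ and $s$, and a smooth $L$-Lipschitz map $v_s:\mathbb R^l\to V$ with $|v_s|\le s$, computed by at most $L$ evaluations of $g$, such that*

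$$\operatorname{dist}(x+v_s(x),Z(\varepsilon))\ge\kappa_s$$

*unless one of these evaluations is at a critical point.*

*Proof.* Put $c_j=(2/3)^j$ and $Z_j=Z(c_j)$, so that $Z_{-1}=\emptyset$. We treat $j=0,1,\dots$ up to the first index with $c_j\le\varepsilon$. Start with $x_0=x$ and $r_0=\varepsilon s$. Suppose $\operatorname{dist}(x_j,Z_{j-1})\ge r_j$, and set

$$\rho=r_j/10,\qquad Z'=\{z\in Z_j:\operatorname{dist}(z,Z_{j-1})>6\rho\}.$$

We claim that $z+v\mapsto v$ is well defined and Lipschitz for $z\in Z'$, $v\in V$, $|v|\le\rho$. Take two pairs $(z,v)$ and $(z',v')$. If $|z-z'|>3\rho$, then $|z+v-z'-v'|\ge\rho\ge|v-v'|/2$.

Otherwise let $I,I'$ be the sets of half-integer coordinates of $z,z'$. Changing $z$ to $z'$ on $I'\setminus I$ moves it by at most $3\rho$, so $\#(I\cup I')<c_{j-1}l$. Hence $\#(I\cap I')\ge c_jl/2$. On $I\cap I'$ the coordinates of $z-z'$ are integers, and at most $9\rho^2l\le c_jl/4$ of them are nonzero. So $z$ and $z'$ agree in at least $\varepsilon l/6$ coordinates, and $|z+v-z'-v'|\ge\kappa|v-v'|$. This proves the claim.

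Extend this map and smooth it, with error at most $\gamma_0\rho/2$, to an $L$-Lipschitz map $h:\mathbb R^l\to V$ independent of $g$. Define

$$v=\rho\,g(h(x_j)/\rho),\qquad x_{j+1}=x_j-v,\qquad r_{j+1}=\min\big(\rho,\gamma_0\rho/(2L)\big).$$

If some $z\in Z_j$ has $|x_{j+1}-z|<r_{j+1}$, then $z\in Z'$ and $|x_j-(z+v)|<r_{j+1}$. It follows that $|h(x_j)-v|\le\gamma_0\rho$, so $h(x_j)/\rho$ is critical. Otherwise the induction continues. We take $v_s(x)$ to be the total displacement. ∎

### 3.3. Registers

Let $X=\mathbb R^m$, $\ell(x)=\operatorname{dist}(x,\mathbb Z^m)$, and $\sigma(x)_j=\sin(2\pi x_j)/(2\pi)$.

**Lemma 3.3.** *For each $\varepsilon_0\in(0,1/10)$ there is $r\in(0,10^{-3})$ with the following property. For each positive dimension at most $rm$ there are a subspace $W\subset X$ of that dimension, with orthogonal projection $P$, and a smooth map $w$ from $\Omega=\{\ell<r\}$ to $W$ such that*

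$$P\sigma(x-w(x))=0,\qquad |w|\le2\ell,\qquad \|Dw-P\|\le\varepsilon_0 .$$

*Moreover, $w(x+v)=w(x)+v$ if $v\in W$, $|v|\le r$ and $x,x+v\in\Omega$.*

*Proof.* Take $W$ from Lemma 2.1 for $\varepsilon_0/10$. If $\ell(x)\le4r$, at most $16rm$ coordinates of $x$ are farther than $\sqrt r$ from $\mathbb Z$. For small $r$ this gives

$$\|PD\sigma(x)-P\|\le\varepsilon_0/5+20r\le\varepsilon_0/3 .$$

So for $x\in\Omega$ the map $v\mapsto v+P\sigma(x-v)$ is an $\varepsilon_0/3$-contraction of the ball of radius $3r$ in $W$, and it moves $0$ by at most $\ell(x)$. Let $w(x)$ be its fixed point. Uniqueness gives the translation rule, and implicit differentiation gives the bound on $Dw$. ∎

We call $w(x)$ the *register* of $x$. For a subspace $U\subset W$, we write $w_U$ for its projection on $U$. Put $\phi=x-w(x)$ and $e(x)=m^{-1}\sum\pi^{-2}\sin^2(\pi\phi_j)$. Since $\sigma(\phi)\perp W$,

$$\nabla e=2\sigma(\phi),\qquad |\sigma(\phi)|^2\le e\le9\ell^2,\qquad \ell\le|w|+2\sqrt e .$$

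We use $(\phi,w)$ as coordinates on $\Omega$. A map *ignores* some coordinates if it leaves them unchanged and its other outputs do not depend on them. We define the gauges

$$\rho_{a,a'}=\big(|w|^2/a^2+e/a'^2\big)^{1/2}\ \text{ on }\Omega,\qquad \rho_{a,a'}=\infty\ \text{ off }\Omega .$$

### 3.4. A Passive Exchange of Registers

**Lemma 3.4.** *If $\varepsilon_0$ is a small enough absolute constant, there are absolute constants $R,L$ with the following property. Let $0<a\le a',a''\le r/(100R)$, $\rho=\rho_{a,a'}$, $\rho'=\rho_{a,a''}$, and let $U\subset W$ be a subspace. There is a smooth family $E_\mu:(x,y)\mapsto(\hat x,\hat y)$, $\mu\in[0,1]$, of 2-bi-Lipschitz diffeomorphisms of $X\times X$, with $E_0=\mathrm{Id}$, $|\partial_\mu E_\mu|\le L$ and $|E_\mu-\mathrm{Id}|\le r$, such that:*

(i) *$E_\mu$ is the identity near every point with $\rho(x)\ge R$ or $\rho'(y)\ge R$;*

(ii) *where $\rho'(y)<1$, $E_\mu$ ignores $y-w_U(y)$;*

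(iii) *where $\rho(x),\rho'(y)<1$, $E_1$ replaces $(w_U(x),w_U(y))$ by $(w_U(y),-w_U(x))$ and changes nothing else;*

(iv) *where $\rho'(y)<1$ and $\rho(x)<R$, $DE_1$ is $L$-passive from $dw_U(y)$ to $dw_U(\hat x)$, with $\xi=dx$ and $\eta=(d\hat x-dw_U(\hat x),\,dw_U(\hat y))$;*

(v) *where $\rho(x)<1$, $E_1$ ignores $x-w_U(x)$, and $DE_1$ is $L$-passive from $dw_U(x)$ to $dw_U(\hat x)$, with $\xi=dy$ and $\eta=d\hat y$.*

*Proof.* Choose $R$ and a smooth $\theta:[0,\infty]\to[0,\pi/2]$ such that $\theta=\pi/2$ on $[0,100]$, $\theta=0$ on $[R/4,\infty]$, and $|t\theta'|+|t^2\theta''|\le\varepsilon_0$. A slowly varying function of $\log t$ will do. The constants in $O(\cdot)$ below do not depend on $\varepsilon_0$ or $R$. By the bound on $a',a''$, all points that are moved stay in $\Omega$.

Put $J=Dw^*+I-P$ and $\mathbf n=\rho^{-1}(w/a^2+\sigma(\phi)/a'^2)$. Then

$$\nabla\rho=J\mathbf n,\qquad\|J-I\|\le\varepsilon_0,\qquad|\mathbf n|\le1/a,\qquad\|D\mathbf n\|=O\big(1/(a^2\rho)\big),$$

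and likewise for $\rho'$.

*A rotation.* Let $\Theta=\theta\big((\rho(x)^2+\chi(\rho'(y)-1)\rho'(y)^2)^{1/2}\big)$. Let $\mathcal R_\mu$ add vectors of $U$ to $x$ and $y$ so that $(w_U(x),w_U(y))$ becomes

$$\big(\cos(\mu\Theta)w_U(x)+\sin(\mu\Theta)w_U(y),\ \ \cos(\mu\Theta)w_U(y)-\sin(\mu\Theta)w_U(x)\big).$$

Its derivative is within $O(\varepsilon_0)$ of the orthogonal map that rotates $U\times U$ by the angle $\mu\Theta$ and fixes the orthogonal complement.

*A passive model.* Let $\vartheta$ be $\theta$ or $\pi/2-\theta$, and let $h=\sin\vartheta$. For $v\in U$ define

$$f=h(\rho)w_U,\qquad \Lambda v=\frac{h(\rho)v+h'(\rho)\langle w_U,v\rangle\mathbf n}{1+\cos\vartheta(\rho)} .$$

Differentiation gives $Df^*=(1+\cos\vartheta)J\Lambda$ on $U$, and

$$\|Df\|\le1+O(\varepsilon_0),\qquad\Lambda=\tan(\vartheta/2)I+O(\varepsilon_0),\qquad\|D\Lambda\|=O\big(\varepsilon_0/(a\rho)\big).$$

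For $0<\rho(x)<R$ and $|v|\le a\rho(x)/10$, define $(\tilde x,\tilde v)$ by

$$x=\bar x+\Lambda(\bar x)v,\qquad\tilde v=v+f(\bar x),\qquad\tilde x=\bar x-\Lambda(\bar x)\tilde v. \tag{3.1}$$

The first equation is solved by contraction in the ball $|\bar x-x|\le a\rho(x)/5$. On this ball, $\rho(\bar x)/\rho(x)\in[3/4,5/4]$.

Let $q=\Lambda\,dv$. Then $dx=d\bar x+q+O(\varepsilon_0|d\bar x|)$, and

$$\begin{aligned}\frac{|d\tilde v|^2-|dv|^2}{1+\cos\vartheta}&\le2\langle Jq,d\bar x\rangle+|Df\,d\bar x|^2\\&\le|dx|^2-|q|^2+O(\varepsilon_0)(|dx|^2+|q|^2)\ \le\ 2|dx|^2-\tfrac12|q|^2 .\end{aligned}$$

Since $|d\tilde x|=O(|dx|+|q|)$, we obtain $|d\tilde v|^2-|dv|^2\le L|dx|^2-L^{-1}|d\tilde x|^2$. The system (3.1) is unchanged if we swap $(x,v)$ with $(\tilde x,\tilde v)$ and change the signs of $f$ and $\Lambda$. This gives the other inequality, so the model is passive from $dv$ to $d\tilde v$.

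Where $\vartheta$ is constant, (3.1) is the usual factorization of a rotation into three shears:

$$\tilde v=\cos\vartheta\,v+\sin\vartheta\,w_U(x),\qquad w_U(\tilde x)=\cos\vartheta\,w_U(x)-\sin\vartheta\,v,\qquad\tilde x-x\in U .$$

In general, freeze the angle at $\vartheta(\rho(x))$. By the bounds above, the model differs from this rotation by $O(\varepsilon_0a\rho(x))$ in value and by $O(\varepsilon_0)$ in derivative.

*Gluing.* On the cone $\rho'(y)\le\rho(x)/10$, apply the model to $x$ and $v=w_U(y)$ with $\vartheta=\pi/2-\theta$, and put

$$\Psi_1(x,y)=\big(\tilde x-w_U(\tilde x)+\tilde v,\ \ y-v-w_U(\tilde x)\big).$$

On the cone $\rho(x)\le\rho'(y)/10$, apply it to $y$ and $v=w_U(x)$, with the gauge $\rho'$ and $\vartheta=\theta$, and put $\Psi_2(x,y)=(x-v+\tilde v,\ \tilde y)$.

Let $\rho_*$ be the larger of the two gauges. Each $\Psi_j-\mathcal R_1$ is $O(\varepsilon_0a\rho_*)$, has derivative $O(\varepsilon_0)$, and vanishes for $\rho_*\le50$ and for $\rho_*\ge R/2$. Hence

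$$\mathcal P=\chi\Big(2-\frac{20\rho'(y)}{\rho(x)}\Big)(\Psi_1-\mathcal R_1)+\chi\Big(2-\frac{20\rho(x)}{\rho'(y)}\Big)(\Psi_2-\mathcal R_1),$$

extended by zero, is smooth and satisfies $\|D\mathcal P\|=O(\varepsilon_0)$.

Set $E_\mu=\mathcal R_{\chi(2\mu)}+\chi(2\mu-1)\mathcal P$. Its derivative is everywhere within $O(\varepsilon_0)$ of an orthogonal map, so Hadamard's theorem applies. Properties (i)–(iii) follow from the definitions. In (iv), $E_1$ is the exact exchange if $\rho(x)<50$, and it equals $\Psi_1$ if $\rho(x)>20$. Both are passive. Property (v) follows in the same way from $\Psi_2$ and (i). ∎

## 4. A FAMILY OF UNIFORMLY BI-LIPSCHITZ DIFFEOMORPHISMS

Let $n$ be large. We shall choose a large absolute constant $\Delta$. From now on, $L$ denotes constants independent of $n$ and $\Delta$, and $M$ denotes constants that may depend on $\Delta$ but not on $n$. Neither depends on the random data.

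### 4.1. Choice of the Data

Fix $\varepsilon_0,r,R$ as above. Then choose the following constants, in order.

- Let $a_4=r/(100R)$ and $a_{j-1}=a_j/(100R)$ for $j=4,3,2$.
- Let $b$ be an integer such that $\varepsilon=1/b$ satisfies $10\sqrt\varepsilon\le a_1$.
- Let $s=10^{-3}$ and $s'=\min(s,\kappa_s/6)$, with $\kappa_s$ from Lemma 3.2.
- Let $0<\tau\le\min(\kappa_s/6,\kappa_{s'}/3)$ satisfy $(3\tau\sqrt{2/\varepsilon}/s)^{\varepsilon/2}\le1/4$.
- Let $p=a_1/(100b\|\chi'\|_\infty)$ and $a_0=\tau p/4$.

Let $m$ be a fixed large integer multiple of $bn^2$. Write $x\in X$ as $(x^1,\dots,x^b)$ with $x^l\in\mathbb R^{m/b}$. Take $V\subset\mathbb R^{m/b}$ of dimension $n$, and the maps $g,v_s,v_{s'}$, from Lemma 3.2. Take $W\subset X$ of dimension $bn^2$ from Lemma 3.3. Choose isometries $\iota_{il}:V\to W$, for $1\le i\le n$ and $1\le l\le b$, with mutually orthogonal ranges. Let $U_i$ be the sum of the ranges of the $\iota_{jl}$ with $j>i$.

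Put $\rho_j=\rho_{a_1,a_j}$ for $j=1,2,4$, and $N=\rho_{a_0,a_3}$.

Let $\gamma:\mathbb R^{m/b}\to[0,1]$ be smooth and $L$-Lipschitz, equal to $0$ within distance $\tau$ of $Z(\varepsilon)$ and to $1$ at distance at least $2\tau$. Call $x\in X$ *good* if $\gamma(x^l)=0$ for at most one $l$. A good point has at most $2\varepsilon m$ coordinates within $\tau$ of $\frac12+\mathbb Z$.

Let $\psi$ be an odd diffeomorphism of $\mathbb R$ commuting with integer translations, with $\psi(t)\le t$ on $[0,\frac12]$ and $\psi(\frac12-\tau)\le\sqrt\varepsilon$. Let $Q:X\to X$ apply $\psi$ to each coordinate. Finally, let

$$\Sigma(x)=x-(1-\Delta^{-1})\,\chi\big(2-(|w|^2+e)/a_4^2\big)\,w(x).$$

This map keeps $\phi$ and multiplies $w$ by a factor that is at least $1/\Delta$ and nondecreasing in $|w|$. So it is a diffeomorphism with $\|D\Sigma\|\le L$ and $\|(D\Sigma)^{-1}\|\le L\Delta$. On $\{\rho_2<R\}$, which contains $\{\rho_1<R\}$, it divides the register by $\Delta$.

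For good $x$ we have $\ell(Qx)^2\le3\varepsilon/2$. Thus, for large $\Delta$,

$$x\text{ good}\Rightarrow\rho_1(Qx)<1,\qquad\rho_1(x)<R\Rightarrow\rho_2(\Sigma x)<1,\qquad\rho_2(x)<R\Rightarrow N(\Sigma x)<\tfrac12, \tag{4.1}$$

$$N(y)\le3,\ \ v\in W,\ \ |v|\le bp\quad\Longrightarrow\quad\rho_4(y+v)<\tfrac14 . \tag{4.2}$$

Consider the binary tree whose root has height $n$ and whose leaves have height $1$. The children of a node $\nu$ are $\nu0$ and $\nu1$. Each node receives a vector $z_\nu$, uniform in $[-s,s]^m$. These vectors and $g$ are independent.

### 4.2. One Stage

Fix a node $\nu$ of height $i$, and write $z=z_\nu$. Define

$$\alpha(y)=\chi(4\rho_4(y)-1),\qquad\beta(y)=\chi(4-4\rho_4(y)),$$
$$\alpha_l(y)=1-(1-\alpha(y))\,\chi\big(4-|\iota_{il}^*w(y)|/a_0\big).$$

Let $\mathrm{cl}(v)=\chi(3-|v|)v$. For $\lambda\in[0,1]$, the operation $\mathrm{Tr}(x^l,y;\lambda,s)$ consists of the two successive assignments

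$$y\leftarrow y+\lambda\beta(y)\,p\,\iota_{il}\big(v_s(x^l)/s\big),\qquad x^l\leftarrow x^l+\lambda\beta(y)\,s\,\mathrm{cl}\big(\iota_{il}^*w(y)/p\big). \tag{4.3}$$

It is an $L$-bi-Lipschitz diffeomorphism, since $p\|\nabla\beta\|\le1/2$. It moves $x^l$ by at most $3s$ and preserves the set $\{\rho_4(y)<1\}$. If $\lambda=1$, $\rho_4(y)\le1/2$ and $|\iota_{il}^*w(y)|\le4a_0$, it sends $x^l$ to within $\tau$ of $x^l+v_s(x^l)$. In that case we call the operation *accurate*. The same applies with $s'$ in place of $s$.

For $t\in[0,5]$ put $\mu_j=\chi(t-j)$. The stage $\Phi_{\nu,t}$ acts on $(x,y,y')\in X^3$ by the following steps. Every expression is evaluated at the current values of the variables.

1. For $l=1,\dots,b$ in turn, set $\lambda_l=\prod_{j<l}\gamma(x^j)\prod_{j>l}\gamma(x^j-z^j)$ and perform
$$\mathrm{Tr}(x^l,y';\mu_1\lambda_l\alpha_l(y),s),\qquad\mathrm{Tr}(x^l,y;\mu_1\lambda_l,s'),\qquad x^l\leftarrow x^l-\mu_2(1-\lambda_l)z^l .$$
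2. Apply $Q$ to $x$, and call the result $x^\circ$.
3. Apply $E^1_{\mu_3\alpha(y)}$ to $(x,y')$, and then $\Sigma$ to $x$.
4. Apply $E^2_{\mu_3}$ to $(x,y)$, and then $\Sigma$ to $x$.

Here $E^j$ is the family of Lemma 3.4 for the gauges $\rho_j,\rho_4$ and the subspace $U_i$. We write $\hat x$ for the final value of $x$.

No operation changes the variables on which its parameter depends. So each operation other than $\Sigma$ is an $L$-bi-Lipschitz diffeomorphism of $X^3$, with $t$-derivative at most $L$.

**Lemma 4.1.** *Let $t\ge4$ and $G_\nu(x)=\Sigma\Sigma Q(x-z_\nu)$.*

(a) *If some $\lambda_l>0$, then $x-z_\nu$ is good and $\rho_1(x^\circ)<1$. Otherwise Step 1 agrees to first order with the translation $x\mapsto x-z_\nu$.*

(b) *If $N(G_\nu x)\ge1/2$, then $\Phi_{\nu,t}(x,y,y')=(G_\nu x,y,y')$. Otherwise $N(\hat x)<1/2$.*

*Proof.* A round with $\lambda_l=0$ only subtracts $z^l$. If some $\lambda_l$ is positive, the first such index shows that $x-z$ is good, and the last shows that the result of Step 1 is good. If all $\lambda_l$ vanish, so do their differentials, because they are smooth and nonnegative. This proves (a).

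If $N(G_\nu x)\ge1/2$, then (4.1) shows that $x-z$ is not good, $\rho_1(Q(x-z))\ge R$ and $\rho_2(\Sigma Q(x-z))\ge R$. So all $\lambda_l$ vanish and both exchanges are trivial.

For the last assertion, note that $E^j_\mu$ preserves $\{\rho_j(x)<R\}$. If some $\lambda_l>0$, or if either exchange is entered with $\rho_j(x)<R$, then (4.1) gives $N(\hat x)<1/2$. Otherwise $\hat x=G_\nu x$. ∎

### 4.3. The Recursion

Let $\delta_j=\Delta^{j-n}$. Let $H_i$ be the space of tuples $(x_{-1},\dots,x_i)$ of points of $X$, with squared norm $\sum\delta_j^2|x_j|^2$.

For $\nu$ of height $i$ and $t\in[0,5]$, we define $F_{\nu,t}:H_i\to H_i$ recursively. At heights $0$ and $-1$ the map is understood to be the identity. Set

$$\zeta=3\chi(t-4)\,\chi\big(N(G_\nu x_i)-1\big).$$

First apply to $(x_{-1},\dots,x_{i-1})$ the map

$$F_{\nu0,\ 5\chi(t)\chi(1-\zeta)}\quad\text{if }\zeta\le\tfrac32,\qquad\qquad F_{\nu1,\ 5\chi(\zeta-2)}\quad\text{if }\zeta>\tfrac32 .$$

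Then apply $\Phi_{\nu,t}$ to the blocks $i,i-1,i-2$, in the roles of $x,y,y'$.

The maps at time $0$ involve no vector $z_\nu$, so the two formulas agree for $1\le\zeta\le2$. By induction, $F_{\nu,t}$ is a diffeomorphism depending smoothly on $t$. By Lemma 4.1(b),

$$F_{\nu,5}=F_{\nu1,5}\times G_\nu\quad\text{near every point at which }N(\hat x)>2 . \tag{4.4}$$

Let $F:H_n\to H_n$ be the map of the root at time $5$.

**Theorem 4.2.** *If $\Delta$ is a large enough absolute constant, then $F$ is $K_0$-bi-Lipschitz for an absolute constant $K_0$, for every value of $g$ and of the $z_\nu$.*

*Proof.* Let $\xi$ and $\eta$ be the input and output differentials of $F_{\nu,t}$, including the weights $\delta_j$. We measure an output block lying in $\Omega$ by $(|d\phi|^2+|dw|^2)^{1/2}$. This is within a factor $2$ of the usual norm, and it makes the register components orthogonal to the rest.

We prove two statements by induction on the height $i$. The constant $L_0\ge1$ will not depend on $\Delta$, and $C$ is chosen after $\Delta$.

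**(P)** If $t=5$ is fixed and $N(\hat x)\le2$, then $DF_{\nu,5}$ is $C$-passive, with no incoming port and with outgoing port $\delta_i\,dw_{U_i}(\hat x)$.

**(Q)** At every point, and with $t$ allowed to vary,
$$C^{-1}|\eta|^2\le C|\xi|^2+(L_0\delta_i\,dt)^2,\qquad C^{-1}|\xi|^2\le C|\eta|^2+(L_0\delta_i\,dt)^2 .$$

Both hold for the identity, and (Q) at the root proves the theorem.

*Case I: $t\le1$, or $t\ge4$ and $N(G_\nu x_i)\ge1$.* To first order, the stage acts on block $i$ alone, by an $M$-bi-Lipschitz map independent of $t$. The time $t'$ of the child satisfies $|dt'|\le L(|dt|+|d\hat x|)$. For large $\Delta$,

$$(L_0\delta_{i-1}dt')^2\le\tfrac12\big(\delta_i^2dt^2+|\eta_i|^2\big).$$

Write $\xi_<,\eta_<$ for the blocks below $i$. For large $C$, statement (Q) for the child gives

$$|\eta_i|^2+C^{-1}|\eta_<|^2\le C|\xi|^2+\delta_i^2dt^2,\qquad C^{-1}|\xi|^2\le|\eta_i|^2+C|\eta_<|^2+\delta_i^2dt^2 .$$

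These imply (P) and (Q).

*Reduction for the other cases.* To first order, the child map is now $F_{\nu0,5}$. Let $(x,y,y')$ be the input of the stage. We define a port $\omega$ and a set of *fresh* input blocks as follows.

- (A) If $N(y)\le2$, then $\omega=\delta_{i-1}dw_{U_{i-1}}(y)$, and block $i$ is fresh.
- (B) If $N(y)>2\ge N(y')$, then $\omega=\delta_{i-2}dw_{U_{i-2}}(y')$, and blocks $i,i-1$ are fresh.
- (C) If $N(y),N(y')>2$, there is no port, and blocks $i,i-1,i-2$ are fresh.

By (4.4) and the induction hypothesis, the blocks that are not fresh form a $C$-passive map with outgoing port $\omega$. The stage ignores all their other outputs. Indeed, the block carrying $\omega$ keeps $\rho_4<1/4$ during Step 1 by (4.2), so $\beta=1$ there and Lemma 3.4(ii) applies. In (A) we also have $\alpha_l(y)=\alpha(y)=0$ whenever these are used.

What remains of the differential is a linear isomorphism $\mathcal E:(\omega,\xi')\mapsto\eta'$, where $\xi'$ comprises the fresh inputs. Both $\mathcal E$ and its inverse have norm at most $M$.

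*Case II: $1\le t\le4$.* Pull the $t$-derivative of the stage back to its input. This passes through $(D\Sigma)^{-1}$ at most once, so it gives a vector of $X^3$ of norm at most $L\Delta|dt|$. Since $\Delta\delta_{i-1}=\delta_i$,

$$\eta'=\mathcal E(\omega+\omega_*,\xi'+\xi_*),\qquad|\omega_*|\le L\delta_i|dt|,\qquad|\xi_*|\le M\delta_i|dt| .$$

For large $C$ it follows that

$$C^{-1}|\eta'|^2\le|\omega|^2+|\xi'|^2+\delta_i^2dt^2,\qquad|\omega|^2+C^{-1}|\xi'|^2\le C|\eta'|^2+(2L^2+1)\delta_i^2dt^2 .$$

Adding the passivity inequalities of the other blocks gives (Q), with $L_0^2=2L^2+1$.

*Case III: $t\ge4$ and $N(G_\nu x_i)<1$.* Nothing depends on $t$ here. By Lemma 2.2(a), it suffices to show that $\mathcal E$ is $M$-passive with outgoing port $\hat\omega=\delta_i\,dw_{U_i}(\hat x)$. In (C), and whenever the stage ignores $\omega$, this follows from Lemma 2.2(b).

Consider (A), where the exchange in Step 3 is trivial. If Step 4 is entered with $\rho_2(x)\ge R$, then all $\lambda_l$ vanish and $\omega$ is ignored. Otherwise we claim that the operations up to and including $E^2_1$ are $M$-passive from $\omega$ to $\delta_{i-1}dw_{U_i}(x)$.

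- If all $\lambda_l$ vanish, this follows from Lemma 4.1(a) and Lemma 3.4(iv). The component of $\omega$ orthogonal to $U_i$ passes unchanged to the output.
- If some $\lambda_l>0$, then $\rho_1(x^\circ)<1$ and the exchange is the exact one of Lemma 3.4(iii). The $U_i$-component of $\omega$ is ignored by Step 1 and is then transferred unchanged. So we have the direct sum of an identity between ports and a bounded isomorphism with no outgoing port.

The final $\Sigma$ divides the register by $\Delta=\delta_i/\delta_{i-1}$, so this port equals $\hat\omega$.

Consider (B). If $\rho_1(x^\circ)\ge R$, then $\omega$ is ignored. Otherwise Step 4 is entered with $\rho_2(x)<1$, and there are two possibilities.

Suppose $\rho_4(y)\ge1$. Then $\alpha=\alpha_l=1$ and $\beta(y)=0$, with vanishing differentials, so Steps 1–3 ignore $y$ to first order. The argument for (A), applied to $y'$ and $E^1_1$, shows that these steps are $M$-passive from $\omega$ to $\delta_{i-1}dw_{U_i}(x)$. By Lemma 3.4(v), Step 4 is $M$-passive from this port to $\hat\omega$, with fresh input block $i-1$. It only rescales the other coordinates of $x$. Lemma 2.2(a) applies.

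Suppose $\rho_4(y)<1$. This persists through Step 1, so Step 4 is the exact exchange. Hence $\hat\omega=\delta_{i-1}dw_{U_i}(y)$, which depends only on $\xi'$. Conversely, assume that all outputs of $\mathcal E$ except $\hat\omega$ vanish. Before Step 4 we then have

$$dx=dy'=0,\qquad|dy|=|\hat\omega|/\delta_{i-1}.$$

Undoing $\Sigma$ keeps $dx=0$, and all earlier operations are $L$-bi-Lipschitz. Therefore $|\omega|\le L|\hat\omega|/\Delta\le|\hat\omega|/2$, and Lemma 2.2(b) applies.

None of the constants $M$ depends on $C$, so one choice of $C$ serves for all heights. ∎

## 5. THE LOWER BOUND FOR VARIATIONAL INCLUSIONS

We say that $\mathbf x=(x_{-1},\dots,x_n)\in H_n$ *hits* a node $\nu$ of height $i$ if $\operatorname{dist}(x_i^l-z_\nu^l,Z(\varepsilon))\le3\tau$ for some $l$. In that case at least $\varepsilon m/(2b)$ coordinates of $x_i^l-z_\nu^l$ are within $3\tau\sqrt{2/\varepsilon}$ of $\frac12+\mathbb Z$. By the choice of $\tau$, for fixed $\mathbf x$,

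$$\Pr(\mathbf x\text{ hits }\nu)\le b\,2^{-m/b}. \tag{5.1}$$

By (4.1) and Lemma 4.1(b),

$$\mathbf x\text{ does not hit }\nu\quad\Longrightarrow\quad\zeta=0\text{ at }\nu,\ \text{ and the top block of }F_{\nu,5}\text{ has }N<\tfrac12 . \tag{5.2}$$

For a set $\mathcal O$ of nodes, define $F^{\mathcal O}$ like $F$, with three changes at each node outside $\mathcal O$:

- replace the factors $\gamma(x^j-z^j)$ by $1$;
- omit the last assignment of each round of Step 1;
- put $\zeta=0$.

This smooth map depends only on $g$ and on the $z_\nu$ with $\nu\in\mathcal O$. Its evaluation at $\mathbf x$ follows one path of $n$ nodes.

The *prerequisites* of a node $\nu$ of height at least $3$ are $\nu0$ and $\nu01$. Lower nodes have none. Let $\mathcal O[\mathbf x]$ consist of $\mathcal O$ and of those nodes on the path all of whose prerequisites lie in $\mathcal O$.

**Lemma 5.1.** *Suppose that $\mathbf x$ hits no node outside $\mathcal O$, and that the evaluation of $F^{\mathcal O[\mathbf x]}$ at $\mathbf x$ uses no critical point of $g$. Then $F=F^{\mathcal O[\mathbf x]}$ near $\mathbf x$.*

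*Proof.* Keep the set $\mathcal O[\mathbf x]$ fixed. Both hypotheses persist near $\mathbf x$. By (5.2), the maps $F$, $F^{\mathcal O}$ and $F^{\mathcal O[\mathbf x]}$ follow the same path with the same times. The path of a nearby point can differ only below a node where $\zeta$ is close to $3/2$. There all times are $0$ and the maps agree.

We work up the path. Let $\nu\notin\mathcal O[\mathbf x]$ lie on it, with time $t$. Its factors $\gamma(x^j-z^j)$ equal $1$, so it remains to show that $\mu_2(1-\lambda_l)=0$ for every $l$. This is clear if $t\le2$.

Let $t>2$. Then $\mu_1=1$, and the child map is $F_{\nu0,5}$. One of $\nu0$ and $\nu01$ lies outside $\mathcal O$, so it is not hit. By (5.2) and (4.4), the input of the stage satisfies $N(y)\le2$ or $N(y')<1/2$.

We have $\lambda_1=1$. Assume $\lambda_l=1$.

- If $\alpha_l(y)<1$, the second operation $\mathrm{Tr}$ is accurate. By Lemma 3.2, $x^l$ ends at distance at least $\kappa_{s'}-\tau\ge2\tau$ from $Z(\varepsilon)$.
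- If $\alpha_l(y)=1$, the input had $N(y)>2$, hence $N(y')<1/2$. Earlier rounds changed only other components of the register of $y'$. So by (4.2) the first operation $\mathrm{Tr}$ is accurate, and $x^l$ ends at distance at least $\kappa_s-\tau-3s'\ge2\tau$ from $Z(\varepsilon)$.

In both cases $\gamma(x^l)=1$, and so $\lambda_{l+1}=1$. ∎

We can now prove the main result.

**Theorem 5.2.** *There are absolute constants $K,c>0$ and $d_0$ such that, for each $d\ge d_0$, there is a random $C^\infty$ diffeomorphism $S$ of the Euclidean space $\mathbb R^d$ with the following properties.*

(i) *Every realization satisfies $|S(0)|\le1$ and $|u-v|\le|S(u)-S(v)|\le K|u-v|$ for all $u,v$.*

(ii) *Every randomized algorithm making at most $\exp(cd^{1/3})$ evaluations of $S$ and its derivatives outputs a point $u$ with $|S(u)|\le1/2$ with probability at most $\exp(-cd^{1/3})$.*

*Proof.* Consider first an algorithm evaluating $F$. Fix its random choices and count its output as a last query. Let it make $q_*\le e^{c_1n}$ queries, where $c_1$ is a small absolute constant.

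Define an ideal run as follows. Start with $\mathcal O_0=\emptyset$. At the $q$th query $\mathbf x_q$, put $\mathcal O_q=\mathcal O_{q-1}[\mathbf x_q]$ and answer with $F^{\mathcal O_q}$.

When $\mathbf x_q$ is chosen, the ideal run has examined only $g$ and the $z_\nu$ with $\nu\in\mathcal O_{q-1}$. The other vectors are still independent and uniform. By (5.1), the probability that some $\mathbf x_q$ hits a node outside $\mathcal O_{q-1}$ is at most $q_*2^nb\,2^{-m/b}$, and $m/b\ge n^2$.

Given all the $z_\nu$, the ideal run is an algorithm making at most $Lnq_*$ evaluations of $g$. By Lemma 3.1, it meets a critical point with probability at most $e^{-c_0n}$.

Outside these two events, Lemma 5.1 shows that the real run equals the ideal run.

Each $\mathcal O_q$ contains the prerequisites of its members, and $\#\mathcal O_q\le nq$. Let $h_i$ be the size of the smallest such set containing a given node $\nu$ of height $i$. The set generated by $\nu0$ avoids the subtree of $\nu01$. Therefore

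$$h_1=h_2=1,\qquad h_i=1+h_{i-1}+h_{i-2},\qquad h_n\ge2^{n/2-1}>nq_* .$$

So the root never enters $\mathcal O_q$, and outside the two events it is never hit. By (5.2), the top block of $F$ at the output point then lies in $\Omega$.

Let $\bar{\mathbf y}\in H_n$ have top block $(\frac12,\dots,\frac12)$ and all other blocks zero. We have shown that, for large $n$, the output satisfies

$$|F(\mathbf x)-\bar{\mathbf y}|\ge\tfrac12-r$$

except with probability $2e^{-c_0n}$.

Next we estimate $F(0)$. Step 1 moves the top block by at most $7s$, we have $|Qx|\le2|x|$, and Steps 3 and 4 move it by at most $4r$. Every lower block is moved by at most $2$ in total. Hence $|F(0)|\le1/20$ for large $\Delta$.

Identify $H_n$ isometrically with a standard Euclidean space, and put

$$S(u)=\tfrac32\big(F(K_0u)-\bar{\mathbf y}\big).$$

By Theorem 4.2, this map satisfies (i) with $K=\frac32K_0^2$. Also $\frac32(\frac12-r)>\frac12$, so the output fails to satisfy $|S(u)|\le1/2$ outside the exceptional events.

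The dimension $(n+2)m$ is of order $n^3$. For general $d$, take the largest admissible $n$ and let $S$ act as the identity on the remaining coordinates. This gives (ii). ∎

**Corollary 5.3.** *Let $d\ge d_0$, and let $T$ be any maximal monotone operator on $\mathbb R^d$ with $0\in T(0)$, known to the algorithm. Take $S$ from Theorem 5.2, $A=S$ and $B=0$. Then $A$ is 1-Lipschitz and 1-strongly monotone with respect to the expansive map $S$, and $\mathrm{VI}(T,A,B,S)$ has a unique solution $\bar u$, with $|\bar u|\le1$. The solution of the perturbed inclusion $\omega\in A(u)+T(S(u))$ is a 1-Lipschitz function of $\omega\in\mathbb R^d$.*

*Nevertheless, an algorithm making at most $\exp(cd^{1/3})$ evaluations of $A$ and $S$ outputs a point $u$ with*

$$\operatorname{dist}\big(0,A(u)+T(S(u))\big)\le\tfrac12\qquad\text{or}\qquad|u-\bar u|\le\tfrac1{2K}$$

*with probability at most $\exp(-cd^{1/3})$.*

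*Proof.* The solution is $S^{-1}((I+T)^{-1}\omega)$, and both factors are nonexpansive. For $\omega=0$ it is $\bar u=S^{-1}(0)$. By monotonicity, $|y+y^*|\ge|y|$ whenever $y^*\in T(y)$. So either condition on $u$ implies $|S(u)|\le1/2$, and Theorem 5.2 applies. ∎

*Remark 5.1.* Taking $T$ to be a normal cone covers general variational inequalities and implicit complementarity problems, with the constraint imposed on $S(u)$.

*Remark 5.2.* If $S-\mathrm{Id}$ is monotone and $S$ is $K$-Lipschitz, then $u\mapsto u-K^{-2}S(u)$ contracts by the factor $\sqrt{1-K^{-2}}$ in every dimension. So the accretive and the expansive hypotheses of [1, Section 5] lead to very different numbers of evaluations.

*Remark 5.3.* Under (1.1), searching a $1/(2K)$-net of the unit ball succeeds with $(1+4K)^d$ evaluations. We do not know whether the exponent $1/3$ in Theorem 5.2 can be raised to $1$. Our constant $K$ is very large, and we make no claim for $K$ close to $1$.

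## REFERENCES

1. S. Adly, Perturbed algorithms and sensitivity analysis for a general class of variational inclusions, *J. Math. Anal. Appl.* **201** (1996), 609–630.
2. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* **184** (2020), 71–120.
4. X. Chen and S.-H. Teng, Paths beyond local search: A nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088.
5. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, *in* "Handbook of the Geometry of Banach Spaces," Vol. I, North-Holland, 2001.
6. A. Hassouni and A. Moudafi, A perturbed algorithm for variational inclusions, *J. Math. Anal. Appl.* **185** (1994), 706–712.
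7. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989), 379–416.
8. A. Hohti, On Lipschitz homogeneity of the Hilbert cube, *Trans. Amer. Math. Soc.* **291** (1985), 75–86.
9. D. Ives and D. Preiss, Solution to a problem of Nirenberg concerning expansive maps, *Proc. Amer. Math. Soc.* **149** (2021).
10. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* **41** (1977), 334–351.
11. V. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* **78** (1955), 30–45.
12. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.
13. J. M. Ortega and W. C. Rheinboldt, "Iterative Solution of Nonlinear Equations in Several Variables," Academic Press, 1970.
14. A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, *in* "Proc. 57th IEEE FOCS," 2016.
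15. K. Sikorski, Optimal solution of nonlinear equations satisfying a Lipschitz condition, *Numer. Math.* **43** (1984), 225–240.
16. H. Su, L. Zhang, and J. Zhao, First-order optimization under uniform nondegeneracy: Geometry, computation, and information, arXiv:2609.06946.
17. J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* **45** (1972), 321–351.
18. E. H. Zarantonello, "Solving Functional Equations by Contractive Averaging," Report 160, Mathematics Research Center, Madison, 1960.
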